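# A finiteness principle with logarithmic loss for monotone Lipschitz extensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study when a mapping given on an arbitrary subset of $\mathbb R^n$ extends to a monotone Lipschitz mapping on $\mathbb R^n$. Suppose that it is $\mu$-strongly monotone and that its restriction to any set of at most $n+1$ points has a monotone $L$-Lipschitz extension. We prove that the whole mapping then has a monotone extension with Lipschitz constant $O(n^2L\log(2+nL/\mu))$. For $n\ge2$ the number $n+1$ is optimal, since testing $n$ points loses a factor of order $L/\mu$. For $n\ge4$ the logarithm is necessary up to a doubly logarithmic factor, whichever fixed number of points is tested. For strictly monotone data on a finite subset of a Hilbert space, we obtain a dimension-free criterion, again with logarithmic loss.

**Keywords:** monotone mapping; Lipschitz extension; finiteness principle; Tikhonov regularization; variational inequality problem

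**Mathematics Subject Classification:** 47H05, 47H09, 49J40, 54C20

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$. The variational inequality problem of Stampacchia [1] asks for $x^\dagger\in C$ such that
$$\langle Ax^\dagger,x-x^\dagger\rangle\ge0,\qquad\forall x\in C.\tag{1.1}$$
Since Korpelevich's extragradient method [2], the standard hypothesis has been that $A$ is monotone and Lipschitz. Tian and Jiang [3] treated a split version of (1.1), assuming this on $C$ and using three projections per step. Sun, Lu, Jin and Peng [4] removed one projection and obtained strong convergence. Their method computes a point $y_n$, possibly outside $C$, and then
$$z_n=P_C(y_n-\varsigma_nAy_n),\qquad x_{n+1}=P_C\big((1-\alpha_n)(y_n-\varsigma_nAz_n)\big).$$
They assume that $A$ is monotone and Lipschitz on the whole space, and ask how this assumption can be weakened. The factor $1-\alpha_n$ acts as a vanishing Tikhonov term. These two features suggest a more basic question: *which partial data come from a monotone Lipschitz mapping on the whole space, and how much does a Tikhonov term help?*

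Each property has its own extension theory, due to Kirszbraun [5] and Minty [6]; see [7,8] for constructive versions. The two cannot simply be combined. Ryu, Taylor, Bergeling and Giselsson [9] showed that monotone Lipschitz data extend from two points, but not always from three. Their performance estimation method therefore loses its tightness guarantee for schemes such as the extragradient method. Stronger necessary conditions were derived in [10] and, for saddle functions, in [11].

For smooth functions, extendability is governed by a finiteness principle: up to a constant factor, it suffices to test subsets of bounded cardinality (see [12], and [13] for convex functions). Motivated by these works, we examine this principle for monotone mappings. Let $e(A)$ be the infimum of the Lipschitz constants of monotone extensions of $A$ to the whole space. Let $e_k(A)$ be the supremum of $e(A|_F)$ over subsets $F$ with at most $k$ points. Put
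$$\Phi_{n,k}(\kappa)=\sup\{e(A):\ S\subset\mathbb R^n,\ A:S\to\mathbb R^n\text{ is }\kappa^{-1}\text{-strongly monotone},\ e_k(A)\le1\}.$$
We prove that, for $\kappa\ge16$,
$$c_n\kappa\le\Phi_{n,k}(\kappa)\le\kappa\qquad(2\le k\le n),\tag{1.2}$$
$$\Phi_{n,k}(\kappa)\le C_n\log\kappa\qquad(k\ge n+1),\tag{1.3}$$
$$\Phi_{n,k}(\kappa)\ge c_k\frac{\log\kappa}{\log\log\kappa}\qquad(n\ge4,\ k\ge2).\tag{1.4}$$
Thus testing one more point reduces the loss from linear to logarithmic, and from dimension four on no fixed number of points removes it. The test in (1.3) can be replaced by the explicit inequality (2.1) below. For merely monotone data that pass the test, the Tikhonov regularization $A+\varepsilon I$ extends with constant $O(\log(1/\varepsilon))$.

Our use of duality and reversible networks follows the approach of Ball [14] to Lipschitz extension. Gaussian averages of monotone mappings at variable scale were used by Kovalev and Onninen [15]. The main new ingredients are a logarithmic capacity estimate on networks and a four-dimensional example.

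Section 2 contains definitions and lemmas. Section 3 proves the extension theorems. Section 4 gives the examples behind the lower bounds, and Section 5 concludes.

## 2. Preliminaries

The letter $c$ denotes positive absolute constants that may change from line to line. Subscripts indicate dependence on parameters, and $I$ is the identity. Let $S\subset\mathcal H$ and $A:S\to\mathcal H$, and write
$$D(z,z')=\langle Az-Az',z-z'\rangle .$$

**Definition 2.1.** *$A$ is monotone if $D\ge0$, and $\mu$-strongly monotone if $D(z,z')\ge\mu\|z-z'\|^2$ for all $z,z'\in S$.*

Composing with an orthogonal projection shows that $e(A)$ is unchanged when $\mathcal H$ is replaced by a closed subspace containing $S\cup A(S)$.

A *charge* is a finitely supported function $\sigma:S\to\mathbb R$. It is *balanced* if $\sum_z\sigma_z=0$. Its positive and negative parts are $\sigma^\pm$. All probabilities on $S$ are finitely supported. Put
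$$\sigma[f]=\sum_z\sigma_zf(z),\qquad D(\sigma,\tau)=\sum_{z,z'}\sigma_z\tau_{z'}D(z,z').$$

**Definition 2.2.** *For monotone $A$, let $\beta(A)$ be the infimum of all $L>0$ such that every balanced charge satisfies*
$$\|\sigma[A]\|\le L\|\sigma[I]\|+2\sqrt{L\,D(|\sigma|,|\sigma|)}.\tag{2.1}$$

For balanced $\sigma$, expansion gives
$$D(\sigma,\sigma)=-2\langle\sigma[A],\sigma[I]\rangle.\tag{2.2}$$

**Lemma 2.1.** (Kirszbraun's theorem; see [5,7].) *A $K$-Lipschitz mapping from a subset of a Hilbert space into a Hilbert space has a $K$-Lipschitz extension to the whole space.*

The next lemma is a form of the transportation formula for enlargements of monotone operators [16].

**Lemma 2.2.** *Let $T:\mathcal H\to\mathcal H$ be monotone and $K$-Lipschitz, let $\pi$ be a finitely supported probability, and let $\bar x=\pi[I]$. Then*
$$\|\pi[T]-T\bar x\|^2\le4K\sum_z\pi_z\langle Tz-T\bar x,z-\bar x\rangle.\tag{2.3}$$
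*Consequently, $\beta(A)\le e(A)$.*

*Proof.* Let $\Sigma$ be the sum in (2.3), $r=\pi[T]-T\bar x$ and $x=\bar x+r/(2K)$. Then
$$0\le\sum_z\pi_z\langle Tz-Tx,z-x\rangle=\Sigma+\langle\pi[T]-Tx,\bar x-x\rangle\le\Sigma-\frac{\|r\|^2}{4K}.$$
If $T$ extends $A$ and $\pi$ is supported on $S$, then $\Sigma=D(\pi,\pi)/2$. Scale a nonzero balanced $\sigma$ so that $\sigma^\pm$ are probabilities. Applying (2.3) to both gives (2.1) with $L=K$. □

**Lemma 2.3.** *Let $U$ be a nonempty closed convex set in a finite-dimensional space. Let $f_1,\dots,f_N$ be continuous and concave on $U$, with $\sum_i f_i(u)\to-\infty$ as $\|u\|\to\infty$. Suppose that for all weights $w_i>0$ some $u\in U$ satisfies $\sum_i w_if_i(u)\ge0$. Then some $u\in U$ satisfies $f_i(u)\ge0$ for all $i$.*

*Proof.* The set of $t\in\mathbb R^N$ with $t\le(f_i(u))_i$ for some $u\in U$ is closed and convex. If it omits $0$, separation gives $w_i\ge0$ with $\sup_U\sum_i w_if_i<0$. Since $\sum_i f_i$ is bounded above, this persists when a small positive number is added to every weight, a contradiction. □

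A *network* is a finite connected graph with vertex set $V$, symmetric weights $w_{pq}\ge0$ and a nonempty boundary $F\subset V$. For scalar or vector functions, put
$$\mathcal Lf(p)=\sum_qw_{pq}(f_p-f_q),\qquad \mathcal E(f,g)=\sum_{\{p,q\}}w_{pq}\langle f_p-f_q,g_p-g_q\rangle=\sum_p\langle f_p,\mathcal Lg(p)\rangle,$$
and $\mathcal E(f)=\mathcal E(f,f)$. A function is *harmonic* if $\mathcal Lf=0$ off $F$. Harmonic functions are $\mathcal E$-orthogonal to functions vanishing on $F$.

The harmonic extension of a function $f$ on $F$ is $p\mapsto\pi_p[f]$, where $\pi_p$ is a probability on $F$. Put $h_z(p)=\pi_p(z)$ and, for $z\ne z'$ in $F$,
$$\ell_{zz'}=-\mathcal E(h_z,h_{z'})=\sum_pw_{zp}h_{z'}(p)\ge0 .$$
When $F\subset S$, we write $y$ and $b$ for the harmonic extensions of $I|_F$ and $A|_F$. Then
$$E:=\mathcal E(b,y)=\tfrac12\sum_{z\ne z'}\ell_{zz'}D(z,z').\tag{2.4}$$

**Lemma 2.4.** *Orient each edge $(p,q)$ arbitrarily and put $\sigma=\pi_p-\pi_q$ on that edge. For $z\ne z'$ in $F$ and $\alpha>0$,*
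$$\sum_{(p,q)}w_{pq}\min\{\alpha\sigma_z^+,\alpha^{-1}\sigma_{z'}^-\}^2\le\ell_{zz'}.$$

*Proof.* Let $f=\alpha h_z$, $g=h_{z'}/\alpha$, $s=f+g$ and $\varphi=fg/s$, with $0/0=0$. Since $\varphi$ vanishes on $F$,
$$\ell_{zz'}=\mathcal E(s,\varphi)-\mathcal E(f,g)=\sum_{(p,q)}w_{pq}\frac{(f_pg_q-f_qg_p)^2}{s_ps_q}.$$
If $f_p-f_q\ge a$ and $g_q-g_p\ge a$ with $a>0$, then $f_pg_q-f_qg_p\ge a\max\{s_p,s_q\}$. The claim follows. □

## 3. Main results

Throughout this section we assume:

($R_1$) $S$ is a nonempty subset of a real Hilbert space $\mathcal H$.

($R_2$) $A:S\to\mathcal H$ is monotone.

**Theorem 3.1.** *Let $\mathcal H=\mathbb R^n$ and $L,\mu>0$, and suppose that:*

($C_1$) *inequality (2.1) holds for every balanced charge supported on at most $n+1$ points;*

($C_2$) *$A$ is $\mu$-strongly monotone.*

*Then $e(A)\le cn^2L\log(2+nL/\mu)$.*

By Lemma 2.2, condition ($C_1$) holds whenever $e_{n+1}(A)\le L$.

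*Proof.* **Step 1. We show that $\beta(A)\le36nL$.**

First let $\tau$ be balanced, supported on at most $n+2$ points, with $\tau[I]=0$. Put $a=\tau[A]$ and $\Delta=D(|\tau|,|\tau|)$. We claim that
$$\|a\|\le4\sqrt{L\Delta}.\tag{3.1}$$
We may assume that $a\ne0$ and that the support has exactly $n+2$ points. The balanced charges $\tau'$ on this support with $\tau'[I]\in\mathbb Ra$ form a space of dimension at least two. Take a two-dimensional subspace containing $\tau$. Its elements whose signs agree weakly with those of $\tau$ form a pointed cone. Decomposing along the two edges of this cone gives
$$\tau=\tau_1+\tau_2,\qquad|\tau|=|\tau_1|+|\tau_2|,$$
where each $\tau_i$ is supported on at most $n+1$ points.

Since $D(\tau,\tau_i)=-\langle a,\tau_i[I]\rangle$, we have $\|a\|(\|\tau_1[I]\|+\|\tau_2[I]\|)\le\Delta$. By ($C_1$),
$$\|a\|\le L\Delta/\|a\|+2\sqrt{2L\Delta},$$
which implies (3.1).

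Now let $\sigma$ be any balanced charge. All terms of (2.1) depend only on the integrals of $(1,z,Az,\langle Az,z\rangle)$ against $\sigma^\pm$. By Carathéodory's theorem, we may assume that $\sigma$ is supported on at most $4n+4$ points.

Consider the cone of pairs $(\tau,t)$ such that $t\ge0$, $\tau$ is balanced on this support with signs agreeing weakly with those of $\sigma$, and $\tau[I]=t\sigma[I]$. It is defined by sign conditions and $n+1$ equations, so its extreme rays have at most $n+2$ nonzero coordinates. Write $(\sigma,1)$ as a sum of at most $4n+5$ pairs on extreme rays. Apply ($C_1$) to those with $t>0$ and (3.1) to the others. Since $D\ge0$, the Cauchy–Schwarz inequality gives
$$\|\sigma[A]\|\le L\|\sigma[I]\|+4\sqrt{(4n+5)L\,D(|\sigma|,|\sigma|)}.$$
This proves Step 1.

Dividing $A$ by $36nL$ and decreasing the resulting $\mu$ if necessary, we assume from now on that $\beta(A)\le1$ and $\mu\le1$. We must show that $e(A)\le cn\log(2/\mu)$. Inequality (2.1) on two points shows that $A$ is $10$-Lipschitz. Let $\lambda\ge520$, to be chosen later, and put $m=I+A/\lambda$. This mapping is injective and $2$-Lipschitz on $S$.

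**Step 2. We construct a Lipschitz comparison mapping.**

Let $\pi,\pi'$ be probabilities on $S$. Put $\sigma=\pi-\pi'$, $a=\|\sigma[A]\|$, $s=\|\sigma[m]\|$ and $\delta=D(\pi,\pi)+D(\pi',\pi')$. By (2.2),
$$D(|\sigma|,|\sigma|)\le D(\pi+\pi',\pi+\pi')=2\delta-D(\sigma,\sigma)\le2\delta+2as .$$
Hence (2.1) gives $a\le2s+4\sqrt{2\delta+2as}$, and so $a^2\le65^2(s^2+\delta)$.

Choose orthonormal vectors $e_\pi$, one for each $\pi$, in an auxiliary Hilbert space. The mapping $(\pi[m],\sqrt{D(\pi,\pi)}\,e_\pi)\mapsto\pi[A]$ is $65$-Lipschitz. Extend it by Lemma 2.1 and restrict it to $\mathbb R^n\times\{0\}$. We obtain a $65$-Lipschitz mapping $\Gamma:\mathbb R^n\to\mathbb R^n$ with
$$t(\pi):=\|\pi[A]-\Gamma(\pi[m])\|\le65\sqrt{D(\pi,\pi)}.\tag{3.2}$$

Strong monotonicity improves this estimate. We claim that $t=t(\pi)$ satisfies
$$t^2\le c\,\Theta,\qquad\Theta:=\sum_{z,z'}\pi_z\pi_{z'}\min\Big\{D(z,z'),\frac{7t}{\mu}\sqrt{D(z,z')}\Big\}.\tag{3.3}$$
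We may assume that $\Theta<t^2/2$. Choose $z_0$ so that the $\pi$-average over $z$ of the minimum in (3.3), with $z'=z_0$, is at most $\Theta$. Let $B$ be the closed ball of radius $t/\mu$ about $z_0$.

For two points of $B$ we have $D\le40t^2/\mu^2$, so the minimum equals $D$. For $z\notin B$ and $z'=z_0$, condition ($C_2$) shows that the minimum is at least $t\|z-z_0\|$. Therefore
$$\sum_{z\notin B}\pi_z\|z-z_0\|\le\Theta/t,\qquad\pi(B)\ge\tfrac12 .$$
Let $\pi'$ be $\pi$ conditioned on $B$. Then $D(\pi',\pi')\le4\Theta$. Also $\pi-\pi'=\sum_{z\notin B}\pi_z(\delta_z-\pi')$, so $\|(\pi-\pi')[f]\|\le2\operatorname{Lip}(f)\Theta/t$ for every Lipschitz $f$. Applying (3.2) to $\pi'$ gives $t\le130\sqrt\Theta+c\Theta/t$. This proves (3.3).

**Step 3. We prove a capacity estimate.**

Consider a network with $F\subset S$ in which all pairs have positive weight. We claim that there is $\rho:V\to[0,\infty)$ with
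$$\rho|_F=0,\qquad\rho_p\ge t(\pi_p),\qquad\mathcal E(\rho)\le cE\log(2/\mu).\tag{3.4}$$
If $E=0$, then $D$ vanishes on $F\times F$ and we take $\rho=0$. Assume that $E>0$. By (3.3), a suitable absolute constant multiple $t_p$ of $t(\pi_p)$ satisfies
$$t_p^2\le\sum_{z,z'}h_z(p)h_{z'}(p)\min\{D(z,z'),Jt_p\sqrt{D(z,z')}\},\qquad J=c/\mu\ge2.\tag{3.5}$$
It suffices to majorize $t_p$.

Let $\rho$ minimize $\mathcal E$ subject to $\rho|_F=0$ and $\rho\ge t$. Off $F$, put $\nu=\mathcal L\rho$. Then $\nu\ge0$, and $\rho_p=t_p>0$ wherever $\nu_p>0$. Sums containing $\nu$ are taken over these points. Set
$$Z=\mathcal E(\rho)=\sum_p\nu_p\rho_p,\qquad Q(R)=\sum_p\frac{\nu_p}{\rho_p}\sum_{D(z,z')\le R^2\rho_p^2}h_z(p)h_{z'}(p)D(z,z').$$
We show that, for every $R>0$,
$$Q(R)\le4E\log(1+4R^2Z/E).\tag{3.6}$$

For $j\in\mathbb Z$ and $z\in F$, define the harmonic function
$$H_{jz}=\sum_{z':\ 4^{j-1}<D(z,z')\le4^j}D(z,z')h_{z'} .$$
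We omit those that vanish identically. The others are positive off $F$ and are bounded by $4^j$.

Let $\nu_j$ be the restriction of $\nu$ to $\{\rho\ge2^{j-1}/R\}$. Let $u_j$ vanish on $F$ and solve $\mathcal Lu_j=\nu_j$ off $F$. The maximum principle gives $0\le u_j\le\rho$. With $\alpha_j=2^{j+1}R$, put
$$\Psi_{jz}=H_{jz}\log(1+\alpha_ju_j/H_{jz}).$$
The function $(H,u)\mapsto H\log(1+\alpha_ju/H)$, taken as $0$ at $H=0$, is concave on $[0,\infty)^2$. Hence, off $F$,
$$\mathcal L\Psi_{jz}\ge\frac{H_{jz}}{H_{jz}/\alpha_j+u_j}\,\nu_j\ge\frac{H_{jz}\nu_j}{2\rho}.$$
Since $\Psi_{jz}$ vanishes on $F$, we have $\mathcal E(h_z,\Psi_{jz})=0$, that is,
$$\sum_{p\notin F}h_z(p)\mathcal L\Psi_{jz}(p)=\sum_pw_{zp}\Psi_{jz}(p).$$
A pair with $4^{j-1}<D(z,z')\le4^j$ contributes to $Q(R)$ only where $\rho\ge2^{j-1}/R$. It follows that
$$Q(R)\le2\sum_{j,z,p}w_{zp}\Psi_{jz}(p).$$
By (2.4), $\sum_{j,z,p}w_{zp}H_{jz}(p)=2E$. Moreover,
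$$\sum_{j,z,p}w_{zp}\alpha_ju_j(p)\le\sum_j\alpha_j\sum_p\nu_j(p)\le\sum_p\nu_p\sum_{2^j\le2R\rho_p}2^{j+1}R\le8R^2Z.$$
Jensen's inequality for the logarithm now gives (3.6).

Finally, for $a>0$,
$$\min\{D,a\sqrt D\}=\int_1^\infty D\,\mathbf 1_{\{D\le s^2a^2\}}\frac{ds}{s^2}.$$
Thus (3.5) and (3.6) give
$$Z\le\int_1^\infty Q(sJ)\frac{ds}{s^2}\le4E\big(2+\log(1+4J^2Z/E)\big).$$
This forces $Z\le cE\log J$ and proves (3.4).

**Step 4. We construct an extension with a reserve of monotonicity.**

Take $\lambda=cn\log(2/\mu)$ with $c$ sufficiently large. We claim that there are $f:\mathbb R^n\to\mathbb R^n$ and $\rho:\mathbb R^n\to[0,\infty)$ such that
$$f(m(z))=Az/\lambda,\quad\rho(m(z))=0\quad(z\in S),\qquad14\sqrt n\,\|f-\Gamma/\lambda\|\le\rho,\tag{3.7}$$
$$\langle f(x)-f(x'),x-x'\rangle\ge\|f(x)-f(x')\|^2+|\rho(x)-\rho(x')|^2.\tag{3.8}$$
Condition (3.8) makes $f$ $1$-Lipschitz and $\rho$ $\frac12$-Lipschitz. By Tychonoff's theorem, it suffices to satisfy (3.7) and (3.8) on each finite set $V$ meeting $m(S)$.

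Let $F=V\cap m(S)$, identified with a subset of $S$ through $m$. Let $X$ denote the inclusion of $V$ in $\mathbb R^n$. The conditions (3.7) define a nonempty closed convex set. By Lemma 2.3, it suffices to find, for any positive weights, a pair in this set with
$$\mathcal E(f,X-f)\ge\mathcal E(\rho).$$

Let $\rho_0$ be given by Step 3. The function $v=X-y-b/\lambda$ vanishes on $F$. Define
$$f=\frac{b+65v}{\lambda},\qquad\rho=\frac{14\sqrt n}{\lambda}\big(\rho_0+130\|v\|\big).$$
Since $y_p+b_p/\lambda=\pi_p[m]$, this pair satisfies (3.7). By orthogonality,
$$\mathcal E(f,X-f)=\frac E\lambda+\frac{65}\lambda\Big(1-\frac{65}\lambda\Big)\mathcal E(v)\ge\frac{E+\mathcal E(v)}\lambda .$$
On the other hand, (3.4) gives $\mathcal E(\rho)\le cn\lambda^{-2}\log(2/\mu)(E+\mathcal E(v))$, with $c$ independent of $\lambda$. Our choice of $\lambda$ proves the claim.

**Step 5. We smooth the extension.**

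Let $\xi$ be a centered Gaussian vector with covariance $I/n$, so that $\mathbb E\|\xi\|^2=1$. By the contraction principle, the equation
$$s=\mathbb E\rho(x+s\xi)$$
has a unique solution $s=s(x)\ge0$. This function is $1$-Lipschitz and vanishes on $m(S)$. Also $\rho(x)\le3s(x)/2$, whence
$$\big(\mathbb E\rho(x+s(x)\xi)^2\big)^{1/2}\le2s(x).\tag{3.9}$$

Put $\hat f(x)=\mathbb Ef(x+s(x)\xi)$. Given $x,x'$, let $G=f(x+s(x)\xi)-f(x'+s(x')\xi)$ and $d=s(x)-s(x')$. Averaging (3.8) gives
$$\langle\mathbb EG,x-x'\rangle\ge\mathbb E\|G\|^2+d^2-d\,\mathbb E\langle G-\mathbb EG,\xi\rangle\ge\|\mathbb EG\|^2 .$$
Thus $\hat f$ is firmly nonexpansive.

We next show that $\hat f$ is $\frac12$-Lipschitz. Write $f=\Gamma/\lambda+r$. The average of $\Gamma/\lambda$ has Lipschitz constant at most $130/\lambda\le\frac14$. Let $\hat r$ be the average of $r$.

Where $s>0$, differentiate the density of $x+s\xi$ with respect to $(x,s)$ in a direction $(u,\theta)$ with $\|u\|=1$ and $|\theta|\le1$. Its logarithmic derivative is
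$$\frac ns\big(\langle\xi,u\rangle+\theta(\|\xi\|^2-1)\big),$$
which has second moment at most $3n/s^2$. By (3.7), (3.9) and the Cauchy–Schwarz inequality, the pointwise Lipschitz constant of $\hat r$ there is at most $2\sqrt3/14<\frac14$.

Where $s(x)=0$, we have $\hat r(x)=0$ and $\|\hat r(x')\|\le s(x')/7\le\|x'-x\|/7$. Hence $\hat r$ is $\frac14$-Lipschitz on $\mathbb R^n$, and $\hat f$ is $\frac12$-Lipschitz.

It follows that $I-\hat f$ is bijective, and we can define
$$T(x-\hat f(x))=\lambda\hat f(x).$$
The mapping $T$ is monotone because $\hat f$ is firmly nonexpansive. It is $\lambda$-Lipschitz because $\hat f$ is $\frac12$-Lipschitz. Taking $x=m(z)$ gives $Tz=Az$ for $z\in S$. □

**Theorem 3.2.** *Let $\mathcal H=\mathbb R^n$.*

*(1) If ($C_1$) holds and $0<\varepsilon\le L$, then $e(A+\varepsilon I)\le cn^2L\log(2nL/\varepsilon)$.*

*(2) Let $0<\mu\le L$. If every restriction of $A$ to at most $n+1$ points has a $\mu$-strongly monotone $L$-Lipschitz extension, then $A$ has a $\mu/2$-strongly monotone extension with Lipschitz constant at most $cn^2L\log(2nL/\mu)$.*

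*Proof.* Apply Theorem 3.1 to $A+\varepsilon I$ and to $A-\mu I/2$, respectively. Both satisfy ($C_1$) with $2L$ in place of $L$. □

For finite sets we can avoid any dependence on the dimension.

**Theorem 3.3.** *Let $\mathcal H$ be arbitrary and let $S$ have $N\ge2$ points.*

*(1) We have $e(A)\le C_N\beta(A)$.*

*(2) If $D(z,z')>0$ for all $z\ne z'$, and $\Delta$ is the ratio of the largest to the smallest of these values, then*
$$\beta(A)\le e(A)\le c\,\beta(A)\log(N\Delta).$$

*Proof.* We may assume that $\dim\mathcal H\le2N$ and, by scaling, that $\beta(A)\le1$. Since $D(|\sigma|,|\sigma|)=4D(\sigma^+,\sigma^-)+D(\sigma,\sigma)$, formulas (2.1) and (2.2) give
$$\|\sigma[A]\|\le c\|\sigma[I]\|+c\sqrt{D(\sigma^+,\sigma^-)}\tag{3.10}$$
for balanced $\sigma$. We claim that on every network with boundary $S$ there are $\psi_{pq}\ge0$ such that
$$\|b_p-b_q\|\le K\|y_p-y_q\|+\psi_{pq},\qquad\sum_{\{p,q\}}w_{pq}\psi_{pq}^2\le KE,\tag{3.11}$$
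where $K=C_N$ in case (1) and $K=c\log(N\Delta)$ in case (2). Orient the edges and put $\sigma=\pi_p-\pi_q$.

CASE I. For (1), the hyperplanes $\sigma_z=0$ and $\sigma[I]_i=0$ divide the balanced charges into pointed polyhedral cones. Choose a generator $\tau$ for each of their at most $C_N$ extreme rays. Write $\sigma=\sum a_\tau\tau$, with $a_\tau\ge0$, using generators of a single cone. Then
$$a_\tau\tau^\pm\le\sigma^\pm,\qquad\sum a_\tau\|\tau[I]\|\le\|\sigma[I]\|_1\le\sqrt{2N}\|\sigma[I]\|.$$
Lemma 2.4 with $\alpha^2=\tau_{z'}^-/\tau_z^+$ gives $\sum w_{pq}a_\tau^2\tau_z^+\tau_{z'}^-\le\ell_{zz'}$ whenever $\tau_z^+\tau_{z'}^->0$. Hence $\sum w_{pq}a_\tau^2D(\tau^+,\tau^-)\le E$. Applying (3.10) to each $\tau$ and summing proves (3.11).

CASE II. For (2), fix $z\ne z'$ and an integer $J\ge1$. By Lemma 2.4 with $\alpha=2^i$, the edges with $4^i\le\sigma_{z'}^-/\sigma_z^+\le4^{i+1}$ contribute at most $4\ell_{zz'}$ to $\sum w_{pq}\sigma_z^+\sigma_{z'}^-$. Using this for $-J\le i<J$, we get
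$$\sum w_{pq}\sigma_z^+\sigma_{z'}^-\le8J\ell_{zz'}+4^{-J}\big(\mathcal E(h_z)+\mathcal E(h_{z'})\big).$$
Since $\mathcal E(h_z)=\sum_{z'\ne z}\ell_{zz'}$, it follows that
$$\sum w_{pq}D(\sigma^+,\sigma^-)\le(16J+4^{1-J}N\Delta)E.$$
Taking $J=\lceil\log_4(N\Delta)\rceil$ and using (3.10) proves (3.11).

It remains to deduce the extension. Let $V\supset S$ be a finite subset of $\mathcal H$, with inclusion $X$. Take positive weights $w',w''$, with forms $\mathcal E',\mathcal E''$, and use the network $w=w'+w''$. Put $v=X-y$ and $a=b+Kv$. Then $a=A$ on $S$ and $\mathcal E(a,X)=E+K\mathcal E(v)$. By (3.11),
$$\begin{aligned}\mathcal E''(a)&\le3K^2\mathcal E''(X)+12K^2\mathcal E(v)+3KE\\&\le3K^2\mathcal E''(X)+12K\mathcal E'(a,X)+12K\mathcal E''(a,X).\end{aligned}$$
The last term is at most $\frac12\mathcal E''(a)+72K^2\mathcal E''(X)$. Therefore
$$24K\mathcal E'(a,X)+150K^2\mathcal E''(X)-\mathcal E''(a)\ge0 .$$
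Apply Lemma 2.3 to the functions $24K\langle a_p-a_q,p-q\rangle$ and $150K^2\|p-q\|^2-\|a_p-a_q\|^2$. It yields a monotone $13K$-Lipschitz extension to $V$. Tychonoff's theorem gives one on $\mathcal H$. □

**Theorem 3.4.** *For $\kappa\ge16$, the estimates (1.2)–(1.4) hold in the ranges of $n$ and $k$ stated there.*

*Proof.* Estimate (1.3) follows from Theorem 3.1. If $A$ is $1$-Lipschitz and $\kappa^{-1}$-strongly monotone, then $I-2A/\kappa$ is nonexpansive. If $U$ is a nonexpansive extension of it, then $\kappa(I-U)/2$ is a monotone $\kappa$-Lipschitz extension of $A$. This standard argument gives the upper bound in (1.2). The lower bounds are proved in Examples 4.1 and 4.2. □

## 4. Illustrations

**Example 4.1.** Let $n\ge2$. Let $S$ consist of $0$ and the $n$ unit vertices of a regular simplex centered at $0$ in $e_n^\perp$. Put $Az=z/\kappa$ at the vertices and $A0=ae_n$, with $a>0$. This mapping is $\kappa^{-1}$-strongly monotone.

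Any $n$ points of $S$ are affinely independent. On them, the indicator of $\{0\}$ agrees with an affine function $\varphi$ with $\nabla\varphi\perp e_n$. The mapping
$$x\mapsto x/\kappa+a\big(\varphi(x)e_n-\langle x,e_n\rangle\nabla\varphi\big)$$
is a monotone extension from these points. For small $a$ depending only on $n$, we therefore have $e_n(A)\le1$. On the other hand, (2.3) for the uniform probability on the vertices gives $e(A)\ge a^2\kappa/4$. This proves the lower bound in (1.2).

**Example 4.2.** Let $M\ge10$ be an integer and $\Lambda=M^{10M}$. For $\omega\in\{0,1,2\}^M$, with sums over $1\le j\le M$, put
$$g_\omega=\sum M^{-2j}\omega_j^2,\qquad u_\omega=\sum M^{-3j}\omega_j^2,\qquad v_\omega=\sum M^{j}\omega_j^2,$$
$$\eta_\omega=M^{-1}\sum M^{-2j}\omega_j,\qquad\zeta_\omega=M^{-1/2}\sum M^{2j}\omega_j .$$
Let $S\subset\mathbb R^4$ consist of the points $P_\omega,Q_\omega$, with
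$$\begin{aligned}P_\omega&=(0,\ \Lambda u_\omega,\ \eta_\omega,\ 0),& AP_\omega&=(g_\omega\eta_\omega/\Lambda,\ 0,\ g_\omega,\ 0),\\ Q_\omega&=(\Lambda,\ -\Lambda v_\omega,\ 0,\ \Lambda\zeta_\omega),& AQ_\omega&=((1-\zeta_\omega^2)/\Lambda,\ 0,\ 0,\ \zeta_\omega/\Lambda).\end{aligned}$$
We prove that
$$A\text{ is }M^{-31M}\text{-strongly monotone},\qquad\beta(A)\le c,\qquad e(A)\ge M/c.\tag{4.1}$$

*Monotonicity.* Direct calculation gives
$$D(P_\omega,Q_{\omega'})=1,\qquad D(P_\omega,P_{\omega'})=(g_\omega-g_{\omega'})(\eta_\omega-\eta_{\omega'}),\qquad D(Q_\omega,Q_{\omega'})=(\zeta_\omega-\zeta_{\omega'})^2.$$
The first differing digit dominates the differences of $g$ and $\eta$. The last differing digit dominates the difference of $\zeta$. Thus, whenever $\omega_j\ne\omega_j'$,
$$D(P_\omega,P_{\omega'})\ge\tfrac14M^{-4j-1},\qquad D(Q_\omega,Q_{\omega'})\ge\tfrac14M^{4j-1}.\tag{4.2}$$
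For distinct points we have $M^{-5M}\le D\le M^{4M}$. Since $\operatorname{diam}S\le M^{13M}$, the first assertion of (4.1) follows.

*The bound on $\beta(A)$.* First let $\sigma$ be balanced with $\sigma[I]_1=\sigma[I]_2=0$. We claim that
$$|\sigma[A]_3|\le c\sqrt{D(|\sigma|,|\sigma|)}.\tag{4.3}$$
Normalize $D(|\sigma|,|\sigma|)=1$. The restrictions $\sigma^P,\sigma^Q$ to the two families are balanced. Let $p,q$ be the masses of their positive parts. Then $pq\le1$, and we may assume that $p>0$. Put
$$\alpha_j=M^{-2j}\sigma^P[\omega_j^2],\qquad\gamma_j=M^{2j}\sigma^Q[\omega_j^2],\qquad p_j=pM^{-2j}.$$
We have
$$\sigma[A]_3=\sum\alpha_j,\qquad\sum M^{-j}\alpha_j=\sum M^{-j}\gamma_j.\tag{4.4}$$

Write $\sigma^P=p^{-1}\sum\sigma_z^+\sigma_{z'}^-(\delta_z-\delta_{z'})$, summing over pairs in the first family. By (4.2), $|\sigma^P[\omega_j^2]|\le\min\{4p,16M^{4j+1}/p\}$. Likewise $|\sigma^Q[\omega_j^2]|\le\min\{4q,16M^{1-4j}/q\}$. Hence
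$$|\alpha_j|\le16\min\{p_j,M/p_j\},\qquad|\gamma_j|\le16\min\{1/p_j,\sqrt M\}.$$
By geometric summation, the indices with $p_j\notin[1,M]$ contribute at most $c$ to $\sum|\alpha_j|$. There is at most one remaining index $i$. For this index, (4.4) gives
$$|\alpha_i|\le16\sum_{j<i}M^{1-(i-j)}+16\sum_{j\le i}M^{-(i-j)}+32\sqrt M\sum_{j>i}M^{i-j}\le c.$$
This proves (4.3).

For a general balanced $\sigma$, put $d=D(|\sigma|,|\sigma|)^{1/2}$. The lower bound on $D$ gives $\|\sigma\|_1\le M^{3M}d$. By the choice of $\Lambda$, the first and fourth components of $\sigma[A]$ have absolute value at most $d$.

Let $\mathbf 0=(0,\dots,0)$ and $\mathbf e=(1,0,\dots,0)$. A combination $\tau$ of $\delta_{Q_{\mathbf 0}}-\delta_{P_{\mathbf 0}}$ and $\delta_{Q_{\mathbf e}}-\delta_{Q_{\mathbf 0}}$, with $\|\tau\|_1\le4\|\sigma[I]\|/\Lambda$, cancels the first two components of $\sigma[I]$. It satisfies $\tau[A]_3=0$. The upper bound on $D$ gives
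$$D(|\sigma+\tau|,|\sigma+\tau|)\le(d+\|\sigma[I]\|)^2.$$
Applying (4.3) to $\sigma+\tau$ proves that $\beta(A)\le c$.

*The bound on $e(A)$.* Put $s_0=1$, $s_{M+1}=0$ and $s_j=1/(1+M^{4j})$ for $1\le j\le M$. Form a network on the vertices $(\omega,j)$, $0\le j\le M+1$. Its boundary is $S$, with $(\omega,0)=Q_\omega$ and $(\omega,M+1)=P_\omega$. There are two kinds of edges.

- Vertical edges join $(\omega,j)$ to $(\omega,j+1)$, with weight $1/(s_j-s_{j+1})$.
- For $1\le j\le M$, three vertices of level $j$ differing only in digit $j$ form a triangle. Each of its edges has weight $w_j=1/(3s_j(1-s_j))$.

For a function $f$ on $S$, let $\bar f(\omega,j)=(1-s_j)f(P_\omega)+s_jf(Q_\omega)$. Suppose that, on each family, $f$ is a sum of functions of single digits. Let $f_i(\omega_i)$ be the mean-zero term of $\bar f(\cdot,i)$ that depends on digit $i$. Let $\chi_i$ be the tent function on $[0,1]$ that vanishes at the endpoints and has peak $\chi_i(s_i)=1$. The harmonic extension of $f$ is
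$$\bar f(\omega,j)-\tfrac12\sum_if_i(\omega_i)\chi_i(s_j).$$
Indeed, at level $j$ the vertical edges contribute $-\frac32w_jf_j$ to its Laplacian, and the triangle contributes $\frac32w_jf_j$. So within each triangle, the differences of the harmonic extension are half those of $\bar f$.

This applies to all components of $y$ and to the third component of $b$. Label the vertices of a triangle of level $j$ by their digits $0,1,2$. Since $(1-s_j)M^{-3j}=s_jM^j$, the first two components of $y$ are constant on the triangle. The other two are affine in the digit. Using the third component of $b$ as well, we obtain
$$y_1=\tfrac12(y_0+y_2),\qquad w_j\|b_0-2b_1+b_2\|^2\ge w_j(1-s_j)^2M^{-4j}=\tfrac13.\tag{4.5}$$

By orthogonality, $E=\mathcal E(\bar A,y)$. For each $\omega$, the vertical terms telescope to $D(P_\omega,Q_\omega)=1$. Each of the $M3^M$ triangle edges contributes
$$\tfrac12w_j\big((1-s_j)^2D(P_\omega,P_{\omega'})+s_j^2D(Q_\omega,Q_{\omega'})\big)\le2/M,$$
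because these two values of $D$ are at most $8M^{-4j-1}$ and $4M^{4j-1}$. Thus $E\le3^{M+1}$.

Now let $T$ be a monotone $K$-Lipschitz extension of $A$, and put $r_p=Ty_p-b_p$. Then $r$ vanishes on the boundary. Therefore $\mathcal E(Ty,y)=E$, and all terms of this sum are nonnegative. Let $W_p=\sum_qw_{pq}$. Each interior $y_p$ is the weighted mean of its neighbors, so (2.3) gives
$$\sum_{p\notin S}\|\mathcal Lr(p)\|^2/W_p\le8KE.$$

At level $j$ we have $W_p\le4/s_j$. Along each vertical path,
$$\frac{\|r_j\|}{\sqrt{s_j}}\le\frac12\frac{\|r_{j+1}\|}{\sqrt{s_{j+1}}}+\frac{\|r_j-r_{j+1}\|}{\sqrt{s_j-s_{j+1}}},$$
where the first term on the right is omitted for $j=M$. Taking $\ell^2$ norms gives $\sum_pW_p\|r_p\|^2\le16\mathcal E(r)$. Since $\mathcal E(r)=\sum_p\langle r_p,\mathcal Lr(p)\rangle$, the Cauchy–Schwarz inequality yields $\mathcal E(r)\le128KE$.

On a triangle, (2.3) and (4.5) give
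$$\|Ty_0-2Ty_1+Ty_2\|^2\le4K\langle Ty_0-Ty_2,y_0-y_2\rangle.$$
Substitute $b=Ty-r$ in (4.5) and sum over the $M3^{M-1}$ triangles:
$$M3^{M-2}\le8KE+4\mathcal E(r)\le520K\,3^{M+1}.$$
Hence $K\ge M/c$, which completes the proof of (4.1).

By Theorem 3.3(1), $e_k(A)\le C_k$, independently of $M$. Divide $A$ by $C_k$, embed $\mathbb R^4$ in $\mathbb R^n$, and take the largest $M$ with $C_kM^{31M}\le\kappa$. This proves (1.4) for large $\kappa$. For the remaining $\kappa$, decrease $c_k$ and use $\Phi_{n,k}\ge1$, which follows by considering the identity on two points.

**Remark 4.1.** Example 4.2 shows that for $n\ge4$ no inequality $e(A)\le Ce_k(A)$ holds with fixed $C$ and $k$. Its set has $N=2\cdot3^M$ points, so $e(A)/e_k(A)\ge c_k\log N$. It also has $N\Delta\le M^{10M}$. The factor $\log(N\Delta)$ in Theorem 3.3(2) is therefore optimal up to a doubly logarithmic factor.

## 5. Conclusions

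For strongly monotone data on any subset of $\mathbb R^n$, one explicit inequality on $n+1$ points determines the best Lipschitz constant of a monotone extension, up to a dimensional constant and a logarithm of the condition number. For monotone data satisfying that inequality, a Tikhonov term of size $\varepsilon$ makes extension possible at a cost of order $\log(1/\varepsilon)$. When $n\ge2$, fewer points do not suffice. When $n\ge4$, no fixed number of points gives a bounded loss.

Our bounds (1.3) and (1.4) differ by a factor $\log\log\kappa$, and we prove (1.4) only for $n\ge4$. Two questions remain: what is the exact order of $\Phi_{n,k}$ when $k>n\ge4$, and is $\Phi_{3,4}$ bounded?

## References

1. G. Stampacchia, Formes bilinéaires coercitives sur les ensembles convexes, *C. R. Acad. Sci. Paris*, **258** (1964), 4413–4416.
2. G. M. Korpelevich, The extragradient method for finding saddle points and other problems, *Ekonom. i Mat. Metody*, **12** (1976), 747–756.
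3. M. Tian, B. N. Jiang, Weak convergence theorem for a class of split variational inequality problems and applications in a Hilbert space, *J. Inequal. Appl.*, **2017** (2017), 123.
4. W. Sun, G. Lu, Y. Jin, Z. Peng, Strong convergence theorems for split variational inequality problems in Hilbert spaces, *AIMS Mathematics*, **8** (2023), 27291–27308.
5. M. D. Kirszbraun, Über die zusammenziehende und Lipschitzsche Transformationen, *Fund. Math.*, **22** (1934), 77–108.
6. G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.*, **29** (1962), 341–346.
7. S. Reich, S. Simons, Fenchel duality, Fitzpatrick functions and the Kirszbraun–Valentine extension theorem, *Proc. Amer. Math. Soc.*, **133** (2005), 2657–2660.
8. H. H. Bauschke, X. Wang, The kernel average for two convex functions and its application to the extension and representation of monotone operators, *Trans. Amer. Math. Soc.*, **361** (2009), 5947–5965.
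9. E. K. Ryu, A. B. Taylor, C. Bergeling, P. Giselsson, Operator splitting performance estimation: Tight contraction factors and optimal parameter selection, *SIAM J. Optim.*, **30** (2020), 2251–2271.
10. A. Rubbens, J. M. Hendrickx, A. B. Taylor, A constructive approach to strengthen algebraic descriptions of function and operator classes, preprint, 2025.
11. V. Krivchenko, A. Gasnikov, D. Kovalev, Stronger constraints for smooth min-max games, arXiv:2603.17053, 2026.
12. C. Fefferman, A sharp form of Whitney's extension theorem, *Ann. of Math.*, **161** (2005), 509–577.
13. M. K. Drake, Finiteness principles for smooth convex functions, arXiv:2402.16232, 2024.
14. K. Ball, Markov chains, Riesz transforms and Lipschitz maps, *Geom. Funct. Anal.*, **2** (1992), 137–172.
15. L. V. Kovalev, J. Onninen, An N-dimensional version of the Beurling–Ahlfors extension, *Ann. Acad. Sci. Fenn. Math.*, **36** (2011), 321–329.
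16. R. S. Burachik, C. A. Sagastizábal, B. F. Svaiter, ε-enlargements of maximal monotone operators: Theory and applications, In: *Reformulation: Nonsmooth, piecewise smooth, semismooth and smoothing methods*, Kluwer, 1999, 25–43.
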